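# The spectrum of a Gaussian covariance on the span of its own sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Gaussian classes in Hilbert space with a common positive-definite trace-class covariance, we locate the eigenvalues of that covariance after compression to the span of $N$ training points. With high probability their counting function lies within $O(\log N)$ of an explicit function, with a constant independent of the covariance. For centred data we also determine the least eigenvalue, up to a factor depending only on the confidence level. The same method puts the spectrum of the kernel matrix within Kolmogorov distance $O(\log N/N)$ of its Marchenko–Pastur law, for Gaussian data with any covariance of rank at least $N+2$. This rate cannot be improved in general.

## 1 Introduction

A kernel classifier works in the span of its training points, so it meets the class covariance $\Sigma$ only through the compression $\Sigma_N$ of $\Sigma$ to that span. The condition number of $\Sigma_N$ enters Durrant and Kabán's analysis of the Kernel Fisher Linear Discriminant (KFLD) in Gaussian Hilbert space [1]. They leave open how to bound $\lambda_{\min}(\Sigma_N)$ without reference to the data. The subspace is drawn from the very covariance being compressed. Moreover, kernel spectra may decay polynomially, exponentially or in plateaus, so a useful answer should assume nothing about their shape.

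Previous work approaches such matrices from two sides. In randomized linear algebra the eigenvalues of $\Sigma_N$ are Ritz values of the Gaussian range finder, and the results of [2, 3, 4] concern how well leading eigenvalues and eigenspaces are approximated. In random matrix theory the closely related kernel matrix follows the Marchenko–Pastur law [5, 6]. Knowles and Yin [7] locate its eigenvalues to within $N^{\epsilon}$ ranks, when the dimension is comparable to $N$ and the limiting density satisfies regularity conditions. The optimal precision $\log N$ is known for regular $\beta$-ensembles and Wigner matrices [8, 9]. Dimension-free deterministic equivalents exist for resolvents and analytic spectral functions [10, 11]. For counting eigenvalues under an arbitrary covariance, the general tool we know of is the rank inequality, which gives concentration about the mean at scale $\sqrt N$ [12].

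Here we prove three results for Gaussian data.

1. Restrict any trace-class quadratic form of rank at least $N+2$ to $N$ Gaussian directions. Its number of negative eigenvalues is within $O(\log N)$ of an explicit quantity (Theorem 1).
2. Consequently all eigenvalues of $\Sigma_N$, and of the kernel matrix, are located to within $O(\log N)$ ranks (Theorem 2 and Corollary 1).
3. For centred data, $\lambda_{\min}(\Sigma_N)$ has an explicit order of magnitude. With arbitrary class means there are data-independent bounds on both sides, which need not match (Theorem 3).

All constants are independent of the spectrum and the dimension.

The main proof runs Gaussian elimination and uses a saddle point to predict the number of negative pivots still to come. This saddle point is familiar from Gelfand–Tsetlin patterns [13], and tracking it resembles the method of characteristics [14]. The new point is that it can degenerate only when the prediction is close to an integer. Smoothly rounding the prediction therefore removes the need for regularity assumptions.

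We first set up the problem, then analyse one elimination step, and then sum over the steps. The least eigenvalue is treated last. The four lemmas are proved in the Appendix.

### 1.1 The problem

Let $\Sigma$ be a positive-definite trace-class operator on $\ell_2$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. We work in its eigenbasis. The training points are
$$x_j=\mu_{y_j}+\Sigma^{1/2}z_j,\qquad j=1,\dots,N.$$
The labels $y_j\in\{0,1\}$ are fixed, and the $z_j$ are the columns of a matrix $Z$ with independent standard normal entries. We write $\Sigma_N$ for the compression of $\Sigma$ to $\mathcal H_N=\operatorname{span}\{x_j\}$, and $K=(\langle x_j,x_l\rangle)$ for the kernel matrix. The data are *centred* if $\mu_0=\mu_1=0$.

### 1.2 Notation

The constants $C$, $c_1$ and those in $O(\cdot)$ are absolute, and $C$ may change from line to line. For a symmetric matrix $W$, $\nu(W)$ is the number of negative eigenvalues, and $n(W,t)=\nu(W-tI)$. We identify a self-adjoint trace-class operator $A$ with its sequence of eigenvalues $(a_i)$.

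### 1.3 Reduction to a count of signs

For centred data, evaluating $\langle v,(\Sigma-t)v\rangle$ at $v=\sum_jc_jx_j$ gives the first of the identities
$$n(\Sigma_N,t)=\nu\big(Z^T(\Sigma^2-t\Sigma)Z\big),\qquad n(K,t)=\nu(Z^T\Sigma Z-tI).\tag{1.1}$$
The class means do not affect either quadratic form at vectors $c$ that sum to zero within each class. These vectors form a subspace of codimension at most 2, so the means alter each count by at most 2.

## 2 Results

### 2.1 The predicted number of negative eigenvalues

For $\operatorname{Im}s\ge0$ put
$$p_i(s)=\frac{sa_i}{1+sa_i},\qquad P(s)=\sum_ip_i(s),\qquad \|p(s)\|^2=\sum_i|p_i(s)|^2 .$$
For an integer $m$ with $1\le m<\operatorname{rank}A$, the *saddle point* is the solution of
$$P(s)=m,\qquad \|p(s)\|^2\le m,\qquad \operatorname{Im}s\ge0.\tag{2.1}$$
At this point define
$$F_m(A)=\frac1\pi\Big(m\arg s-\sum_i\arg(1+sa_i)\Big).\tag{2.2}$$
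Arguments lie in $[0,\pi]$, except that $\arg(1+sa_i)\in[-\pi,0]$ when $a_i<0$. Note that $F_m(A)$ is an integer whenever $s$ is real.

**Lemma 1**

*(i) The system (2.1) has exactly one solution. Any solution of $P(s)=m$ with $\operatorname{Im}s>0$ has $\|p(s)\|^2=m$, and so is the saddle point.*

*(ii) The saddle point and $F_m$ are continuous in $(a_i)\in\ell_1$, and $F_m$ is nonincreasing in each $a_i$.*

*(iii) Let $m\ge2$. Suppose one term of a finite sequence tends to $+\infty$ and the others converge to $A'$, of rank at least $m$. Then $F_m\to F_{m-1}(A')$. If that term tends to $-\infty$, then $F_m\to F_{m-1}(A')+1$.*

*(iv) If $m\ge 2$ and the rank is finite and at least $m+2$, then $0\le F_m\le m$, and changing one $a_i$ changes $F_m$ by at most 1.*

The next lemma takes the place of the usual regularity assumptions.

**Lemma 2** *Let $A$ have finite rank and saddle point $s_0$, with $y=\operatorname{Im}s_0>0$. Put $h(s)=(P(s)-m)/s$ and $\beta=y^2|h'(s_0)|$. Then $0<\beta\le2my^2/|s_0|^2$,*
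$$h(s)=h'(s_0)(s-s_0)\big(1+O(|s-s_0|/y)\big)\quad\text{for }|s-s_0|\le y/2,\tag{2.3}$$
*and $\operatorname{dist}(F_m(A),\mathbb Z)\le C\beta$.*

### 2.2 One elimination step when the matrix is fixed

Let $A$ be diagonal and invertible, of finite size at least $m+2$. Assume $m\ge m_0$, a large absolute constant. Let $z$ be a standard Gaussian vector and $w_i=z_i^2$. Define
$$A'=A-\frac{Azz^TA}{z^TAz},\qquad Q(s)=\sum_iw_ip_i(s),\qquad \xi(s)=Q(s)-P(s).$$
The matrix $A'$ has rank one less than $A$, and the determinant lemma gives
$$s\,(z^TAz)\det(I+sA')=Q(s)\det(I+sA).\tag{2.4}$$
The change in our prediction caused by this step is
$$\Delta=\mathbf 1\{z^TAz<0\}+F_{m-1}(A')-F_m(A).$$

We interpolate between $A$ and $A'$. For $0\le u<1$ put $\gamma=u/((1-u)m)$ and
$$A_u=(I+\gamma zz^T)^{1/2}A(I+\gamma zz^T)^{1/2},\qquad Q_u=(1-u)m+uQ.$$
Then
$$(1-u)m\det(I+sA_u)=Q_u(s)\det(I+sA).\tag{2.5}$$
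Compare the roots of (2.4) and (2.5) as $u\to1$. One eigenvalue of $A_u$ tends to infinity with the sign of $z^TAz$, and the others tend to the nonzero eigenvalues of $A'$. By Lemma 1(iii),
$$\Delta=\lim_{u\to1}F_m(A_u)-F_m(A).$$

The difference $A_u-A$ has the form $zv^T+vz^T$. Hence each ordered eigenvalue of $A_u$ lies between the two neighbours of the corresponding eigenvalue of $A$. By Lemma 1(ii) and (iv),
$$|\Delta|\le1.\tag{2.6}$$

Let $s_u$ be the saddle point of $A_u$. It is continuous in $u$. When it is not real, it is a zero of $h+uQ'/Q_u$ by (2.5), and a simple one by Lemma 2. Since (2.2) is stationary in $s$ at that point,
$$\frac{d}{du}F_m(A_u)=-\frac1\pi\operatorname{Im}\frac{Q(s_u)-m}{Q_u(s_u)}.\tag{2.7}$$
In particular (2.7) holds wherever $F_m(A_u)\notin\mathbb Z$. Because $s_u$ depends on $z$, we need a uniform estimate.

**Lemma 3** *With probability at least $1-C/m$, every $s$ with $\operatorname{Im}s\ge0$ and $\|p(s)\|^2\le2m$ satisfies*
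$$|\xi(s)|\le C\sqrt m\log^2m,\qquad \sum_iw_i|p_i(s)|^2\le Cm\log m.$$

### 2.3 Main Result: A logarithmic bound for every spectrum

Fix a smooth nondecreasing function $\Psi$ with $\Psi(x+1)=\Psi(x)+1$ and $\Psi=0$ on $[-\frac14,\frac14]$. Write $F=F_m(A)$ and
$$D=\Psi(F+\Delta)-\Psi(F).$$
By (2.6), $|D|\le1$. We will show that
$$|\mathrm E D|\le C/m,\qquad \mathrm E D^2\le C/m.\tag{2.8}$$

#### 2.3.1 Bounding $D$ when $F$ is near an integer

Suppose $\operatorname{dist}(F,\mathbb Z)<1/8$, and work on the event of Lemma 3. The functions $p_i,P,Q$ always refer to $A$, and here we evaluate them at $s_u$. We claim that for every $u$,
$$\|p\|^2\le2m,\qquad |P-m|\le m/4.\tag{2.9}$$
The set of such $u$ is closed in $[0,1)$ and contains $0$. At any of its points, $|Q-m|\le m/2$ and so $|Q_u|\ge m/2$.

Let $B=\operatorname{diag}(p_i)$. By the Sherman–Morrison formula,
$$B_u:=I-\big(I+s_uA(I+\gamma zz^T)\big)^{-1}=B+\frac{u}{Q_u}Bzz^T(I-B).$$
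The matrices $B_u$ and $\overline{B_u}$ are functions of one real matrix, which is similar to $A_u$. So (2.1) for $A_u$ reads
$$m=\operatorname{Tr}B_u=P+\frac u{Q_u}\sum_iw_ip_i(1-p_i),$$
$$m\ge\operatorname{Tr}B_u\overline{B_u}=\|p\|^2+2\operatorname{Re}\Big[\frac u{Q_u}\sum_iw_i|p_i|^2(1-p_i)\Big]+\Big|\frac u{Q_u}\sum_iw_ip_i(1-\bar p_i)\Big|^2 .$$
Lemma 3 and $|p_i|\le\sqrt{2m}$ now give
$$|P-m|\le C\log m,\qquad \|p\|^2\le m+C\sqrt m\log m.$$
Thus (2.9) holds strictly, the set is also open, and the claim follows.

The derivative (2.7) is therefore $O(m^{-1/2}\log^2m)$. A continuous function whose derivative is bounded by $L$ wherever its value is not an integer is $L$-Lipschitz. Hence $|\Delta|\le Cm^{-1/2}\log^2m\le1/8$, and $D=0$. This happens with probability at least $1-C/m$, which proves (2.8) in this case.

#### 2.3.2 Expanding $D$ when $F$ is far from the integers

Suppose $\operatorname{dist}(F,\mathbb Z)\ge1/8$. Then $y=\operatorname{Im}s_0>0$, and $\beta\ge1/C$ by Lemma 2. Put
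$$X=m^{-1/2}\sup_{|s-s_0|\le y/3}|\xi(s)|.$$
On the circle $|s-s_0|=y/2$ we have $|p_i(s)|\le3|p_i(s_0)|$, so $\mathrm E|\xi(s)|^2\le18m$. Cauchy's formula gives $\mathrm EX^2\le C$.

By Lemma 2, for $|s-s_0|\le y/2$,
$$|P(s)-m|\le C\,\frac{|s_0|\beta}{y}\cdot\frac{|s-s_0|}y,\qquad\text{where}\quad \frac{|s_0|\beta}{y}\le\min\big(2m,\sqrt{2m\beta}\big).$$
So there is an absolute $\rho\in(0,\frac14]$ such that $|P-m|\le m/4$ on the disc $|s-s_0|\le\rho y$.

Assume for the moment that $X\le c_1\sqrt m$, with $c_1$ small. On that disc $|Q_u|\ge m/2$, and Cauchy's estimate gives
$$2y|Q'|/m\le\epsilon:=C(X+\sqrt\beta)/\sqrt m .$$
For $c_1$ small and $m_0$ large we have $4\epsilon/\beta\le\rho$. If $\rho$ is small enough, (2.3) shows that on the circle $|s-s_0|=4\epsilon y/\beta$,
$$|h|\ge2\epsilon/y>|uQ'/Q_u|.$$
By Rouché's theorem $h+uQ'/Q_u$ has a zero inside this circle. By Lemma 1(i) that zero is $s_u$. Consequently
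$$Q(s_u)-m=\xi(s_0)+O(m\epsilon^2/\beta)=\xi(s_0)+O(1+X^2).$$
Integrating (2.7) and expanding $\Psi$ to second order, we obtain
$$D=-\frac{\Psi'(F)}{\pi m}\operatorname{Im}\xi(s_0)+O\Big(\frac{1+X^2}m\Big).\tag{2.10}$$
This also holds when $X>c_1\sqrt m$, since the remainder then dominates both other terms.

Call the two terms on the right $D_1$ and $D_2$. We have $\mathrm ED_1=0$ and $\mathrm E|D_2|\le C/m$. Since $\|p(s_0)\|^2=m$, also $\mathrm ED_1^2\le C/m$. Finally $|D|\le1$ implies $D^2\le D_1^2+2|D_2|$. This proves (2.8).

#### 2.3.3 Putting everything together

Let $A^{(0)}=A$ have finite rank at least $N+2$. Obtain $A^{(j)}$ from $A^{(j-1)}$ by the step of Section 2.2 with $z=z_j$, working in an eigenbasis of the range. The numbers $z_j^TA^{(j-1)}z_j$ are the pivots of $Z^TAZ$. By Sylvester's law of inertia, $\nu(Z^TAZ)$ counts the negative ones.

Let $\nu_j$ count the negative pivots among the first $j$, and put
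$$M_j=\nu_j+\Psi\big(F_{N-j}(A^{(j)})\big).$$
Given the past, $M_{j+1}-M_j$ is the variable $D$ with $m=N-j$. By (2.8), $\mathrm Ee^{\pm D}\le e^{C/m}$. Multiplying these bounds gives
$$\mathrm Ee^{\pm(M_{N-m_0}-M_0)}\le N^C.$$
Also $|M_0-F_N(A)|\le1$, and $|M_{N-m_0}-\nu(Z^TAZ)|\le m_0$ by Lemma 1(iv). If $N\le m_0$ there is nothing to prove, as both $\nu$ and $F_N$ lie in $[0,N]$.

For infinite rank we truncate $A$. The limit $Z^TAZ$ is almost surely nonsingular, so the counts converge, and Lemma 1(ii) and Fatou's lemma apply. We have proved:

**Theorem 1** *For every self-adjoint trace-class $A$ of rank at least $N+2$,*
$$\mathrm E\exp\big|\nu(Z^TAZ)-F_N(A)\big|\le(2N)^C .$$

By Lemma 1, the function $t\mapsto F_N(\Sigma^2-t\Sigma)$ is continuous and nondecreasing, and runs from $0$ to $N$. Apply Theorem 1 and (1.1) at points where it equals $0,1,\dots,N$. Take a union bound, and use monotonicity between these points. This gives:

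**Theorem 2** *In the setting of Section 1.1, for any class means and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{t\ge0}\big|n(\Sigma_N,t)-F_N(\Sigma^2-t\Sigma)\big|\le C\log(2N)+\log(1/\delta).$$

For the kernel matrix, let $\varrho$ be the Marchenko–Pastur law of $(\Sigma,N)$. It is the probability measure for which $s(\zeta)=N\int(x-\zeta)^{-1}d\varrho(x)$ solves
$$\sum_i\frac{s\lambda_i}{1+s\lambda_i}-\zeta s=N,\qquad \operatorname{Im}\zeta>0.\tag{2.11}$$
It is constructed in [5, 6] for finite rank, and by truncation otherwise.

**Corollary 1 (to Theorem 1)** *Let the data be as in Section 1.1, but allow any trace-class $\Sigma\succeq0$ of rank at least $N+2$. With probability at least $1-\delta$,*
$$\sup_t\Big|\frac{n(K,t)}N-\varrho\big((-\infty,t)\big)\Big|\le\frac{C\log(2N)+\log(1/\delta)}N .$$

*Proof.* Take $A=\Sigma\oplus(-t/k)I_k$ and let $k\to\infty$. Then $Z^TAZ\to Z^T\Sigma Z-tI$, which is almost surely nonsingular.

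Now let $p_i$ refer to $\Sigma$. The uniqueness proof of Lemma 1 is unaffected by a term linear in $s$. By its compactness argument, the saddle points converge to the unique solution $s_t$ of (2.11) at $\zeta=t$ with $\|p\|^2\le N$ and $\operatorname{Im}s\ge0$. Hence $\pi F_N(A)$ tends to the imaginary part, at $(s_t,t)$, of
$$\Phi=N\log s-\sum_i\log(1+s\lambda_i)+\zeta s .$$

Dividing (2.11) by $s$ and taking imaginary parts gives $\|p(s(\zeta))\|^2\le N$. So $s(\zeta)\to s_t$ as $\zeta\to t$, and in particular $\varrho$ has no atoms. Along $s(\zeta)$ we have $d\Phi/d\zeta=s$. Therefore
$$\operatorname{Im}\Phi=-N\int\arg(x-\zeta)\,d\varrho(x),$$
the constant being fixed by $\zeta\to i\infty$. Thus $F_N(A)\to N\varrho((-\infty,t))$. Fatou's lemma and the union bound used for Theorem 2 finish the proof. ∎

**Comments.** The order $\log N/N$ in Corollary 1 is optimal. For $\Sigma=I_d$, centred data and $d\to\infty$, the matrix $(K-dI)/\sqrt d$ converges to the Gaussian orthogonal ensemble, and $\varrho$ rescales to the semicircle law. For that ensemble the largest counting error is of order $\log N$ with probability tending to one [9].

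### 2.4 The least eigenvalue

An error of $\log N$ ranks does not locate the least eigenvalue, so this needs its own argument. For an integer $n\ge1$ define $\eta>0$ by
$$\sum_iq_i=n-\tfrac12,\qquad q_i=\frac{\lambda_i^2}{\lambda_i^2+\eta^2}.$$
Then put
$$V=\sum_iq_i(1-q_i),\qquad T=\sum_{\lambda_i<\eta}\lambda_i,\qquad R=\max_i\frac{q_i}{\lambda_i},\qquad \Lambda_n=R+\frac T{\eta^2V}.$$
In the proofs we rescale so that $\eta=1$.

We write $U\lesssim U'$ if, for every $\delta\in(0,\frac12)$, we have $U\le\delta^{-C}U'$ with probability at least $1-\delta$. We use the following standard facts, where $g$ and $G$ are a standard Gaussian vector and matrix.

- **(G1)** For $S\succeq0$, $\operatorname{Tr}S\lesssim g^TSg\lesssim\operatorname{Tr}S$. If also $S\preceq I$, then $\mathrm Ee^{-xg^TSg/2}\le(1+x)^{-\operatorname{Tr}S/2}$ for $x\ge0$.
- **(G2)** $\mathrm E\|SGS'\|\le\|S\|\|S'\|_F+\|S\|_F\|S'\|$ ([2], Proposition 10.1).
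- **(G3)** Consider a standard Wishart matrix whose degrees of freedom exceed its dimension by $f\ge4$. An $l\times l$ principal block of its inverse is inverse Wishart with the same excess $f$ ([15], Theorem 3.2.11). The block's diagonal entries have mean $1/(f-1)$, and its norm has mean at most $C(l+f)/f^2$ (integrate the tail bound in [2], Proposition 10.4).

**Lemma 4** *Let $B=\operatorname{diag}(b_i)$ be positive definite and trace class on $\ell_2$. Let $s>0$ solve $\sum_isb_i/(1+sb_i)=N-\frac12$. Then $s\lesssim\operatorname{Tr}(Z^TBZ)^{-1}\lesssim s$.*

#### 2.4.1 Upper-bounding $\lambda_{\min}(\Sigma_N)$

Take centred data and $n=N$, and let $W=Z^T\Sigma^2Z$. Then $\theta=\lambda_{\min}(\Sigma_N)$ is the largest number with $\theta K\preceq W$.

Let $i$ attain $R$, let $g^T$ be row $i$ of $Z$, and put $W_i=W-\lambda_i^2gg^T$. By (G1) and Lemma 4,
$$\tau:=g^TW_i^{-1}g\gtrsim\operatorname{Tr}W_i^{-1}\ge\operatorname{Tr}W^{-1}\gtrsim1.$$
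Since $K\succeq\lambda_igg^T$,
$$1/\theta\ge\lambda_ig^TW^{-1}g=\frac{\lambda_i\tau}{1+\lambda_i^2\tau}\gtrsim R.$$

Next put $t=LV/T$, where $L$ is a sufficiently large fixed power of $1/\delta$. If $tR\ge1$, the last display already gives $1/\theta\gtrsim T/V$. Otherwise $t\lambda_i\le2$ whenever $\lambda_i<1$.

In that case let $s\le1$ be the number in Lemma 4 for $B=\Sigma^2+t\Sigma$, and let $\phi(x)=x/(1+x)$. For every $i$,
$$\phi(\lambda_i^2)-\phi(s\lambda_i^2)\le q_i(1-q_i)/s.$$
The difference $\phi(s\lambda_i^2+st\lambda_i)-\phi(s\lambda_i^2)$ is nonnegative, and is at least $st\lambda_i/8$ when $\lambda_i<1$. The two differences have the same sum over $i$. Hence $stT/8\le V/s$, that is, $s^2\le8/L$.

By Lemma 4 and the choice of $L$, with probability at least $1-\delta$,
$$\operatorname{Tr}(W+tK)^{-1}<\tfrac12\operatorname{Tr}W^{-1}.$$
This rules out $tK\preceq W$, so $\theta<t$. Altogether $1/\theta\gtrsim\Lambda_N$.

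#### 2.4.2 Lower-bounding $\lambda_{\min}(\Sigma_N)$

Take $n=N+k$, where $k=0$ for centred data and $k=2$ otherwise. Write the data matrix as $\Sigma^{1/2}Y$, with $Y=Z+\Theta$ and $\Theta$ deterministic of rank at most $k$. We must bound $\sum_i\lambda_i(Yc)_i^2$ uniformly over all $c$ with $\sum_i\lambda_i^2(Yc)_i^2\le1$.

**Choice of a cut.** Let $j_0=\#\{i:\lambda_i\ge1\}$. Then
$$|n-\tfrac12-j_0|\le\sum_i\min(q_i,1-q_i)\le2V,$$
so $\frac14\le V\le3N$. Put $r=\min(N,\lceil2V\rceil+6)$ and $j=N-r$. Then
$$V/3\le r\le30V,\qquad j\le j_0,\qquad \sum_{i\le j}\lambda_i^{-2}\le4V.$$
Let $\Omega=\operatorname{diag}(\min(1,2\lambda_i^2))_{i>j}$. Since $\min(1,2\lambda_i^2)\ge q_i+q_i(1-q_i)$,
$$r+k-\tfrac12+V\le\operatorname{Tr}\Omega\le j_0-j+8V\le Cr.\tag{2.12}$$

**The first $j$ rows.** Subscripts 1 and 2 denote the first $j$ rows and the remaining rows. Let $H=Y_1^+\operatorname{diag}(\lambda_i^{-1})_{i\le j}$, where $Y_1^+$ is the pseudoinverse. Then
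$$c=Hv+c_0,\qquad\text{with }\|v\|\le1\text{ and }c_0\in\ker Y_1 .$$

If $j>0$, the matrix $Y_1Y_1^T$ dominates a standard Wishart matrix with excess $r-2\ge4$. By (G3), $\mathrm E\|H\|_F^2\le4V/(r-3)\le C$.

For the operator norm, split the indices $j,j-1,\dots,1$ into consecutive blocks of sizes $r,2r,4r,\dots$. Then $\|H\|^2$ is at most the sum of the squared norms of the corresponding column blocks. The weights $\lambda_i^{-2}$ are at most 1 in the first block. In each later block they are at most the average weight of the preceding block. So (G3) gives $\mathrm E\|H\|^2\le C(r+V)/r^2\le C/r$.

Let $J=[H,\ r^{-1/2}\Pi_0]$, where $\Pi_0$ projects onto the $r$-dimensional space $\ker Y_1$. Then $J$ is independent of $Z_2$, with $\|J\|^2\lesssim1/r$ and $\|J\|_F^2\lesssim1$. By (G2), for any fixed $S\succeq0$,
$$\|S^{1/2}Z_2J\|^2\lesssim\|S\|+\operatorname{Tr}S/r.\tag{2.13}$$

**The component $c_0$.** Let $\Pi$ project orthogonally away from the range of $\Omega^{1/2}\Theta_2$, and put $\Gamma=\Pi\Omega^{1/2}Z_2$. We have $\|\Gamma c\|^2\le\|\Omega^{1/2}Y_2c\|^2\le2$. By (2.13), $\|\Gamma J\|\lesssim1$. Hence $\|\Gamma c_0\|\lesssim1$, and $\|\Gamma\Pi_0\|\le L\sqrt r$ with probability at least $1-\delta$, where $L=\delta^{-C}$.

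For a fixed unit vector $e\in\ker Y_1$, the covariance of $\Gamma e$ is at most $I$. By (2.12) its trace is at least $r-1+V$. So (G1) gives, for $\epsilon\le1$,
$$\Pr\{\|\Gamma e\|\le\epsilon\sqrt r\}\le e^{r/2}\epsilon^{r-1+V}.$$
The unit sphere of $\ker Y_1$ has an $\epsilon/2L$-net with at most $2r(1+4L/\epsilon)^{r-1}$ points ([16], Proposition 2.1). A union bound over this net costs at most $(CL)^r\epsilon^{r/30}$, which is at most $\delta$ for $\epsilon=(\delta/CL)^{30}$.

Thus the least singular value of $\Gamma$ on $\ker Y_1$ is $\gtrsim\sqrt r$, and $\|c_0\|\lesssim r^{-1/2}$. It follows that $c=Jv'$ with $\|v'\|\lesssim1$, uniformly in $c$. In particular $\|c\|^2\lesssim1/r$.

**Conclusion.** The indices with $\lambda_i\ge1$ contribute at most $2R$ to $\sum_i\lambda_i(Yc)_i^2$. Among the other indices, the noise contributes $\lesssim R+T/V$ by (2.13). The means contribute at most $N\|c\|^2\max_y\sum_{\lambda_i<1}\mu_{y,i}^2$, up to a factor 2.

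For the opposite bound with nonzero means, note that $\mathcal H_N$ contains $N-2$ independent centred observations, namely within-class contrasts. Section 2.4.1 applies to their span. We have proved:

**Theorem 3** *In the setting of Section 1.1, let $\delta\in(0,\frac12)$. For centred data, with probability at least $1-\delta$,*
$$\delta^C\Lambda_N\le\frac1{\lambda_{\min}(\Sigma_N)}\le\delta^{-C}\Lambda_N .$$
*For arbitrary class means and $N\ge3$, with probability at least $1-\delta$,*
$$\delta^C\Lambda_{N-2}\le\frac1{\lambda_{\min}(\Sigma_N)}\le\delta^{-C}\Big(\Lambda_{N+2}+\frac N{\eta^2V}\max_y\sum_{\lambda_i<\eta}\mu_{y,i}^2\Big),$$
*where $\eta$ and $V$ are computed with $n=N+2$.*

**Comments.** Interlacing gives $\lambda_{\min}(\Sigma_N)\le\lambda_N$, and for centred data Theorem 3 says when this is the right order. It is so for $\lambda_i=i^{-\alpha}$ with fixed $\alpha>1$. For $\lambda_i=1/(i\log^2(i+1))$ the order is instead $\lambda_N/\log N$.

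Since $\lambda_{\max}(\Sigma_N)\le\lambda_1$, Theorem 3 supplies the data-independent bound on the condition number sought in [1]. We do not substitute it into Theorem 1 of [1], whose derivation also treats $\mathcal H_N$ as independent of the sample. That bound cannot hold as stated: with equal priors, $\mu_0=\mu_1$ and $\Sigma=I_d$, it tends to 0 as $d\to\infty$, while the true error is $\frac12$.

## 3 Conclusions

For Gaussian features with a common covariance, we located the eigenvalues of $\Sigma_N$ and of the kernel matrix to within $O(\log N)$ ranks, whatever the shape of the spectrum. For centred data we also found the order of $\lambda_{\min}(\Sigma_N)$. The elimination argument uses rotation invariance at every step, and we do not know whether Theorem 1 extends to sub-Gaussian features. It also remains open whether the variance of the count is always $O(\log N)$, since our bound gives $O(\log^2N)$.

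## Appendix

For finite rank $d$, put $\sigma_i=-1/a_i$ for the nonzero $a_i$. Then
$$h(s)=\sum_i\frac1{s-\sigma_i}-\frac ms,\qquad s^2h'(s)=m-\sum_ip_i(s)^2 .$$
Also $h=S'$ for $S(s)=\sum_i\log(1+sa_i)-m\log s$, and $F_m=-\operatorname{Im}S/\pi$ at the saddle point.

### Proof of Lemma 1

*Uniqueness.* We have the identity
$$(s'-s)\,p_i(s)p_i(s')=s'p_i(s)-sp_i(s').$$
So if $P(s)=P(s')=m$ and $s\ne\bar s'$, then $\sum_ip_i(s)\overline{p_i(s')}=m$. Taking $s'=s$ non-real gives $\|p(s)\|^2=m$. Two distinct solutions of (2.1) would give $\|p(s)-p(s')\|^2\le0$, which is impossible.

*Existence for finite rank.* A non-real zero of $h$ yields a solution, and so does a real zero with $h'\ge0$. Otherwise all zeros $t_l$ are real with $h'(t_l)<0$, and
$$\frac1{h(s)}=\frac s{d-m}+\text{const}+\sum_l\frac1{h'(t_l)(s-t_l)}$$
has positive derivative on the real line away from its poles. This contradicts $1/h(s)\sim-s/m$ at $0$.

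*Continuity.* Suppose the sequences converge in $\ell_1$ to a limit of rank greater than $m$. The saddle points stay bounded, since otherwise more than $m$ of the $p_i$ would tend to 1. Also
$$|1+sa_i|=|1-p_i|^{-1}\ge(1+\sqrt m)^{-1}.$$
So we may pass to the limit in (2.1) and (2.2) along subsequences, and uniqueness gives continuity. Applied to truncations, this also gives existence for infinite rank.

*Monotonicity.* For finite rank, wherever $F_m\notin\mathbb Z$ the saddle point is non-real. It is a simple zero of $h$ by Lemma 2, whose proof uses only part (i). There
$$\frac{\partial F_m}{\partial a_i}=-\frac{\operatorname{Im}s}{\pi|1+sa_i|^2}\le0.$$
Together with continuity this gives monotonicity. Infinite rank follows by truncation.

*Part (iii).* Call the diverging term $a_0$. The saddle points stay bounded as before. They also stay away from $0$, since otherwise $p_0\to m$, contradicting $|p_0|^2\le m$. Hence $p_0\to1$, and every limit point solves (2.1) for $(A',m-1)$. Finally $\arg(1+sa_0)$ tends to $\arg s$ if $a_0\to+\infty$, and to $\arg s-\pi$ if $a_0\to-\infty$.

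*Part (iv).* For any $m\ge1$, if all $a_i\ge0$ then $s>0$ and $F_m=0$. If all $a_i\le0$ then $s<0$ and $F_m=m$. Monotonicity, applied one coordinate at a time, gives $0\le F_m\le m$. The second claim follows from monotonicity and (iii). ∎

### Proof of Lemma 2

Since $h$ vanishes at $s_0$ and $\bar s_0$, partial fractions give
$$h(s)=\frac{(s-s_0)(s-\bar s_0)}{s^2}\,G(s),\qquad G(s)=\sum_i\frac{\alpha_i}{s-\sigma_i},\quad \alpha_i=\frac{\sigma_i^2}{|s_0-\sigma_i|^2}>0.$$
Positivity of the $\alpha_i$ yields
$$|G(s_0)|\ge y\sum_i\frac{\alpha_i}{|s_0-\sigma_i|^2},\qquad |G(s)-G(s_0)|\le\sum_i\frac{\alpha_i|s-s_0|}{|s-\sigma_i||s_0-\sigma_i|}.\tag{A.1}$$
So $\beta=2y^3|G(s_0)|/|s_0|^2>0$. The upper bound on $\beta$ follows from $|s_0^2h'(s_0)|\le2m$.

For $|s-s_0|\le y/2$ we have $|s-\sigma_i|\ge|s_0-\sigma_i|/2$. Then (A.1) gives $|G(s)/G(s_0)-1|\le2|s-s_0|/y$, which proves (2.3).

For the last claim let $x=\operatorname{Re}s_0\ge0$; the case $x<0$ is the mirror image. Consider the square $\mathcal S=[x+y,x+2y]\times[0,y]$. On it $|s|\ge|s_0|$, and the area integral of $|s-\sigma_i|^{-1}$ is at most $Cy^2/|s_0-\sigma_i|$. By (A.1),
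$$\iint_{\mathcal S}|G|\le Cy^2|G(s_0)|,\qquad\text{so}\qquad\iint_{\mathcal S}|h|\le Cy\beta.$$
Hence some vertical segment crossing $\mathcal S$, whose foot is not a pole, has $\int|h|\le C\beta$.

The horizontal segment from $s_0$ to its top also has $\int|h|\le C\beta$, because there $|s-\sigma_i|\ge|s_0-\sigma_i|/3$ and $|s|\ge|s_0|$. At the foot, $\operatorname{Im}S\in\pi\mathbb Z$. Therefore $\operatorname{dist}(F_m,\mathbb Z)\le C\beta$. ∎

### Proof of Lemma 3

We use the fact that $\sum_iv_i(w_i-1)$ has sub-exponential norm at most $C\|v\|_2$. Let $\mathcal D$ be the set of $s$ in the statement. Call the $18m$ indices with the largest $|a_i|$ the *head* (all indices, if there are fewer), and the rest the *tail*.

*Tail.* If $|sa_i|\ge\frac12$ then $|p_i(s)|\ge\frac13$. So $|sa_i|<\frac12$ for all tail indices and all $s\in\mathcal D$. With $s_*=\sup_{\mathcal D}|s|$, it follows that $\sum_{\rm tail}(s_*a_i)^2\le Cm$. Expanding $p_i$ as a geometric series bounds the tail part of $|\xi|$, uniformly on $\mathcal D$, by
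$$\sum_{l\ge1}\Big|\sum_{\rm tail}(s_*a_i)^l(w_i-1)\Big|.$$
This has sub-exponential norm at most $C\sqrt m\sum_l2^{-l}$. Likewise $\sum_{\rm tail}w_i|p_i|^2\le4\sum_{\rm tail}w_i(s_*a_i)^2$, which has sub-exponential norm at most $Cm$. Both tail contributions therefore obey the stated bounds with probability $1-C/m$.

*Head.* Order the head by the value of $a_i$. With probability at least $1-C/m$, each of the $O(m^2)$ runs $I$ of consecutive indices satisfies
$$\Big|\sum_{i\in I}(w_i-1)\Big|\le C\sqrt{|I|}\log m.$$
Runs of length one give $w_i\le C\log m$, and hence the second bound of the lemma.

The map $a\mapsto sa/(1+sa)$ is Möbius for $s\ne0$. So each of the sets $\{i:\pm\operatorname{Re}p_i>\tau\}$ and $\{i:\pm\operatorname{Im}p_i>\tau\}$ is a union of at most two runs. Such a set has at most $\min(18m,2m/\tau^2)$ elements, and is empty for $\tau>\sqrt{2m}$. Integrating over $\tau>0$ bounds the head part of $|\xi|$ by $C\sqrt m\log^2m$. ∎

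### Proof of Lemma 4

By truncation we may take $B$ of large finite rank. Let $e_m$ be the elementary symmetric polynomials of the eigenvalues, and put $r_m=e_m/e_{m-1}$. Such ratios also govern volume sampling [17]. Define
$$\pi_i^{(m)}=b_i\,e_{m-1}(B\setminus i)/e_m(B).$$
These numbers lie in $[0,1]$ and sum to $m$. By Newton's inequalities they increase with $m$.

Comparing coefficients in (2.4) gives $(z^TBz)\,e_{m-1}(B')=e_m(B)\sum_iw_i\pi_i^{(m)}$. So for $m\ge2$,
$$r_{m-1}(B')=r_m(B)\Big(1+\frac U{U'}\Big),\qquad U=\sum_iw_i\big(\pi_i^{(m)}-\pi_i^{(m-1)}\big),\quad U'=\sum_iw_i\pi_i^{(m-1)}.$$
Here $U\ge0$ has mean 1 and bounded moments. The variable $U'$ has mean $m-1$ and variance at most $2m$. By (G1) its negative moments are at most those of $\chi^2_{m-1}$.

For large $m$, Hölder's inequality gives $\mathrm E(U/U')=1/(m-1)+O(m^{-3/2})$ and $\mathrm E(U/U')^2=O(m^{-2})$. For every $m\ge2$ it gives $\mathrm E(U/U')^{1/4}\le C$. Hence
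$$\mathrm E(1+U/U')^{\pm1/4}\le1\pm\frac1{4(m-1)}+Cm^{-3/2}.$$
Multiply over $m=N,\dots,2$ and use $r_1=\operatorname{Tr}$. The matrix $B^{(N-1)}$ left after $N-1$ elimination steps satisfies
$$\mathrm E\Big(\frac{\operatorname{Tr}B^{(N-1)}}{Nr_N(B)}\Big)^{\pm1/4}\le C.$$

Let $W=Z^TBZ$. Its last pivot is $1/(W^{-1})_{NN}=z_N^TB^{(N-1)}z_N$. For an independent standard Gaussian $g$, rotation invariance shows that $g^TW^{-1}g$ has the law of $\|g\|^2(W^{-1})_{NN}$. By (G1),
$$1/r_N(B)\lesssim\operatorname{Tr}W^{-1}\lesssim1/r_N(B).$$

It remains to compare $1/r_N(B)$ with $s$. Let $\Xi$ be a sum of independent Bernoulli variables with means $sb_i/(1+sb_i)$. Its law is log-concave with mean $N-\frac12$, and
$$s\,r_N(B)=\Pr\{\Xi=N\}/\Pr\{\Xi=N-1\}.$$
If this ratio were at most $\frac14$, then $\mathrm E\,\Xi\le N-1+\sum_ll\,4^{-l}<N-\frac12$, a contradiction. A ratio of at least 4 is excluded in the same way. ∎
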